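\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KK}{\mathbb K}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{One Guideline Change Generically Reveals Authority Perception and Incentives in an Epidemic Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game-theoretic epidemic models depend on quantities that surveillance does not record, such as who follows public health guidelines and how each group weighs infection against distancing and vaccination. We ask whether total case counts determine these quantities in the multi-population mean field game of Liu, Yang, Larsen, Martinez and Dayan{\i}kl{\i}. We assume exact data, positive parameters, and equilibria in which no susceptible group isolates completely. Under a constant guideline, with contacts and costs unknown, every share of followers fits the data. One change of guideline is generically enough to remove this ambiguity. For almost every new guideline and almost every population containing both followers and indifferents, the case curve near the change identifies the population among all those with no more groups. It gives the number of groups, their sizes, authority perceptions, cost ratios, recovery and waning rates, and the transmission matrix. Further changes remove the need for a generic population. Under almost every stepwise guideline with $4K^2+36K+1$ periods, one count per period distinguishes all populations that contain both perceptions, have at most $K$ groups, and have no duplicate groups. Order $K^2$ counts are necessary. The results hold on every finite horizon and do not require a unique equilibrium.
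\end{abstract}

\section*{Introduction}
The effect of a public health guideline depends on who follows it and on how everyone else adjusts. Mean field games (MFGs) describe this adjustment as a Nash equilibrium among forward-looking individuals \cite{elie,aurell,liuday}. Liu, Yang, Larsen, Martinez and Dayan{\i}kl{\i} \cite{source} built such a game with groups that differ in income and in their perception of authority. Each individual chooses how much to socialize and how much to vaccinate. The authors proved short-time existence and uniqueness, and their simulations single out the share of authority followers as a main driver of outcomes.

To use this model one has to know the population. In \cite{source}, perception is inferred from political ideology in a survey, costs are scaled from survey answers, and the contact matrix is postulated. The authors name the external validity of their calibration as a limitation. We therefore ask whether the epidemic itself reveals who follows the authority and which incentives each group faces.

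Existing inverse theorems for MFGs use observations of value functions \cite{lmz,rsw,klibanov}, observations of equilibrium policies \cite{incentives}, or a linear-quadratic structure \cite{lambrecht,cao}. A health agency may have only one epidemic and one time series, with no group labels. To our knowledge, no earlier result recovers the groups of a nonlinear MFG, together with their costs and interactions, from data of this kind.

We show that the answer depends on whether the guideline changes. We work with exact data and with the interior equilibria characterized in \cite{source}. Under a constant guideline, a follower group is equivalent to an indifferent group with other contacts and costs. After one generic change, a generic population containing both perceptions is the only explanation of its case curve that uses no more groups. After order $K^2$ generic changes, finitely many counts distinguish all such populations with at most $K$ groups, generic or not, provided that no group duplicates another.

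\section*{Inverse Multi-Population Mean Field Game}
The forward problem computes an equilibrium from a population. The inverse problem asks which populations have an equilibrium that reproduces given data. We seek \emph{global} identification, so a competing population may be far from the true one and may have different perceptions.

Three features make this difficult. First, the data add up all groups, and the value functions that drive behavior are never seen. Second, individuals anticipate the guideline. Altering it late in the epidemic alters the whole equilibrium, so a competing explanation can be fitted to the entire policy path. Third, there may be several equilibria on a long horizon. We handle the last two points by treating the value functions as further unknowns of a polynomial differential equation. The first requires a rigidity theorem, which separates the groups by their responses to the guidelines for susceptible and for infected individuals.

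\section*{Model}
We use the model of \cite{source} with an arbitrary number of groups. All parameters are positive.

\subsection*{Population Structure}
The groups are indexed by $[K]=\{1,\dots,K\}$ and divided into followers $\cF$ and indifferents $\cN$. The population is \emph{mixed} if both sets are nonempty. Economic status enters through group-dependent parameters. Group $k$ has mass $m_k=S_k+I_k+R_k$, the sum of its susceptible, infected and recovered masses. The total mass is also treated as unknown.

\subsection*{State Transitions}
A susceptible member of group $k$ chooses a socialization level $\alpha\in[0,1]$ and a vaccination level $\nu\ge0$. She is infected at rate $\beta_k\alpha Z_k$ and immunized at rate $\kappa_k\nu$. Here $Z_k=\sum_l w(k,l)\alpha_l^{\mathsf I}I_l$, where $w(k,l)\in(0,1]$ and $\alpha^{\mathsf I}_l$ is the socialization of infected members of group $l$. Recovery occurs at rate $\gamma_k$, and immunity wanes at rate $\eta_k$.

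\subsection*{Public Health Policies}
The guideline $g_t=(\lambda_t,\mu_t)\in(0,1]^2$ recommends socialization $\lambda_t$ to susceptible individuals and $\mu_t$ to infected ones. It is piecewise constant, common to all groups, and announced in advance. The recommendation to recovered individuals does not affect the epidemic.

\subsection*{Individual Objectives}
Let $\sigma_k=\lambda_t$ for followers and $\sigma_k=1$ for indifferents. Each individual minimizes her expected cost on $[0,T]$. The cost rate while susceptible is $c^k_\lambda(\sigma_k-\alpha)^2+c_\nu^k\nu^2$. While infected it is $c_{\mathsf I}^k+(\mu_t-\alpha)^2$ for followers and $c_{\mathsf I}^k+(\xi-\alpha)^2$ for indifferents, where $\xi\in(0,1]$. Recovered individuals meet their socialization target at no cost. In a Nash equilibrium, the optimal responses to $(Z_k)$ reproduce $(Z_k)$.

\subsection*{Case Data}
We observe the guideline and the total rate of new infections $J(t)$, or only the integrals of $J$ over finitely many periods. Vaccinations, initial conditions and group memberships are not observed.

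\section*{Results and Discussion}
\subsection*{Equilibrium Characterization}
Let $u^k$ be the value function of group $k$, and put
\begin{gather*}
D_k=\frac{u^k(\mathsf I)-u^k(\mathsf S)}{c^k_{\mathsf I}},\qquad V_k=\frac{u^k(\mathsf S)-u^k(\mathsf R)}{c^k_{\mathsf I}},\qquad H_k=D_k+V_k,\\
a_k=\frac{c^k_{\mathsf I}}{2c^k_\lambda},\qquad b_k=\frac{\kappa_k^2c^k_{\mathsf I}}{2c^k_\nu},\qquad
B_{kl}=\begin{cases}\beta_kw(k,l),&l\in\cF,\\ \xi\beta_kw(k,l),&l\in\cN.\end{cases}
\end{gather*}
We call $a_k,b_k$ the \emph{cost ratios} and $B$ the \emph{transmission matrix}. The force of infection $\beta_kZ_k$ equals
\[
F_k=\mu P_k+Q_k,\qquad P_k=\sum_{l\in\cF}B_{kl}I_l,\qquad Q_k=\sum_{l\in\cN}B_{kl}I_l .
\]
The equilibrium controls of susceptible individuals found in \cite{source} are $\alpha_k=\sigma_k-a_kF_kD_k$ and $\kappa_k\nu_k=b_kV_k$. With the index $k$ omitted, the forward-backward system of that paper becomes
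\begin{equation}\label{eq:sys}
\begin{aligned}
\dot S&=-\alpha FS-bVS+\eta R,&\qquad \dot D&=\gamma H-1+\sigma FD-\tfrac12aF^2D^2-\tfrac12bV^2,\\
\dot I&=\alpha FS-\gamma I,& \dot H&=\gamma H-1+\eta V,\\
\dot R&=\gamma I+bVS-\eta R,& D(T)&=H(T)=0,
\end{aligned}
\end{equation}
and $J=\sum_k\alpha_kF_kS_k$. Guidelines are continuous in \cite{source}. For stepwise guidelines, dynamic programming gives the same equations between jumps, with continuous unknowns. An \emph{interior equilibrium} is a solution of \eqref{eq:sys} with $0<\alpha_k\le1$ and $V_k\ge0$ throughout.

The original parameters enter \eqref{eq:sys} only through $(B,a,b,\gamma,\eta)$, so case data cannot reveal more about them. A \emph{population} will mean these parameters together with $K$, $\cF$ and the initial masses. Two equilibria \emph{coincide up to relabeling} if a bijection of the groups matches their perceptions, parameters and entire trajectories.

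\subsection*{Effects of a Constant Guideline}
Suppose that the guideline never changes, as in each experiment of \cite{source}. Then the perceptions can be reassigned in any way, and $B$ and $a$ adjusted, without altering infections or vaccinations in any group (Theorem~\ref{thm:const}). Even group-level data then leave the share of followers undetermined. The alternatives matter for policy, since a population of indifferents does not react to a new guideline at all.

\subsection*{Effects of One Guideline Change}
Let the guideline change once, at any date in $(0,T)$, from any initial level to almost any new level. For almost every mixed population, the curve $J$ on an arbitrarily short interval around that date determines the population and its interior equilibrium, up to relabeling (Theorem~\ref{thm:one}). The competitor may be any population with no more groups, and need not be generic. Thus one is the least number of changes that gives generic identification.

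In particular, the aggregate curve determines the infection burden, susceptible socialization and vaccination rate of every group, and hence the disparities between groups. It also determines the system \eqref{eq:sys} under guidelines that were never tried.

\subsection*{Effects of Repeated Guideline Changes}
A statement about almost every population says nothing about a structured one, such as the calibration in \cite{source}, where all recovery rates are equal. Call two groups \emph{duplicates} in an equilibrium if they have the same perception, the same $(a,b,\gamma,\eta)$, and the same force of infection at all times. Duplicates cannot be separated by the case curve.

For mixed populations with at most $K$ groups, this is the only obstruction. Under almost every stepwise guideline with $4K^2+36K+1$ periods, the case counts of those periods distinguish all duplicate-free interior equilibria (Theorem~\ref{thm:many}). The same guideline works for all these populations, and its levels can be arbitrarily close to an intended constant policy. Fewer than $K^2+7K$ counts never suffice. The calibration in \cite{source} has no duplicates, because its three income classes have different values of $a_k$.

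\subsection*{Discussion}
Authority perception is a way of responding to the guideline. While the guideline is fixed, this response can be absorbed into contacts and costs. A change forces both sides of the curve to be explained by the same parameters and the same value functions, and generically only one population does so.

The closest result for multi-population games is that of Ren, Soedjak and Wang \cite{rsw}, who build on \cite{lmz}. They recover cost functions for a known number of populations from value functions measured over a family of initial distributions. Klibanov \cite{klibanov} recovers a coefficient from a single measurement in a one-population game. Recent work identifies costs in linear-quadratic games \cite{lambrecht,cao}, and rewards from observed policies when the transitions are known \cite{incentives}. In epidemiology, Aghaeeyan, Lewis and Ramazi \cite{alr} study identifiability from cumulative vaccine uptake in a forward model of vaccination decisions. In our setting the costs, transitions and number of groups are all unknown, and one scalar trajectory is observed.

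Several of our tools come from control theory. The use of Lie derivatives of the output goes back to Hermann and Krener \cite{hk}, and the use of the field they generate is standard in structural identifiability \cite{hopy}. Sussmann \cite{sussmann} showed that generic smooth inputs distinguish whatever can be distinguished in an analytic system. Sontag \cite{sontag} showed that $2r+1$ separate experiments do so for $r$ parameters. The dimension count in Theorem~\ref{thm:many} follows his approach, adapted to a single trajectory. These general results do not decide which populations can be distinguished. That is the content of Theorem~\ref{thm:rigid}.

Our results have limitations. They assume that the model is correct, and they use waning immunity and positive contacts between all groups. They exclude complete isolation, and they do not identify populations with a single perception. We obtain no useful bound on sensitivity to noise, so surveys remain valuable in practice. We also do not know whether every change of guideline suffices in Theorem~\ref{thm:one}, or whether its competitor can be allowed more groups.

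\appendix
\section*{Supporting Information}

\section{From the Equilibrium System to Polynomial Vector Fields}
\begin{assumption}
Throughout, the parameters of a population are positive, $S_k(0),I_k(0)>0$ and $R_k(0)\ge0$. Guidelines take values in $(0,1]^2$ and are constant between finitely many jumps.
\end{assumption}

Fix $K$ and $\cF$. A \emph{configuration} is a point
\[
z=(B,a,b,\gamma,\eta,m;\,S,R,D,H)\in\RR^d,\qquad d=K^2+9K.
\]
The coordinates before the semicolon are the \emph{constants}. We set $I=m-S-R$ and $V=H-D$. A configuration is \emph{positive} if all its coordinates and all $I_k$ are positive. \emph{Terminal data} are configurations with $D=H=0$. Terminal data and populations both have $K^2+7K$ coordinates.

Define vector fields on the coordinates of group $k$, with the index omitted on the right, by
\begin{align*}
E_k&=-S\partial_S+D\partial_D,\qquad\qquad G_k=DS\partial_S-\tfrac12D^2\partial_D,\\
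C_k&=(\eta R-bVS)\partial_S+(\gamma I+bVS-\eta R)\partial_R+(\gamma H-1-\tfrac12bV^2)\partial_D+(\gamma H-1+\eta V)\partial_H.
\end{align*}
The differential equations in \eqref{eq:sys} read $\dot z=f_g(z)$, where
\begin{equation}\label{eq:f}
f_g=\sum_k\big(C_k+\sigma_kF_kE_k+a_kF_k^2G_k\big)=L+\lambda X+\lambda\mu Y+\mu M+\mu^2G
\end{equation}
and
\begin{gather*}
X=\sum_{\cF}Q_kE_k,\qquad Y=\sum_{\cF}P_kE_k,\qquad G=\sum_ka_kP_k^2G_k,\\
M=\sum_{\cN}P_kE_k+2\sum_ka_kP_kQ_kG_k,\qquad L=\sum_{\cN}Q_kE_k+\sum_k\big(C_k+a_kQ_k^2G_k\big).
\end{gather*}
These \emph{five fields} are polynomial with rational coefficients. The incidence is the polynomial
\[
J_g=\sum_k(\sigma_kF_k-a_kF_k^2D_k)S_k .
\]

\begin{lemma}\label{lem:basic}
(a) Along an interior equilibrium, $z(t)$ is positive for $0<t<T$.

(b) For every $T$, guideline, $K$ and $\cF$, some nonempty open set of terminal data generates interior equilibria.
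\end{lemma}
\begin{proof}
(a) The masses solve a Kolmogorov equation with bounded nonnegative rates. Hence $S,I>0$, and $R>0$ for $t>0$. Since $V\ge0$ and $H(T)=0$, we have $\gamma H<1$. So $\dot D<0$ at every zero of $D$. As $D(T)=0$, this forces $D>0$ on $[0,T)$, and then $H\ge D>0$.

(b) Take $B=0$, with the other parameters and all initial masses positive. Then $V=0$, and $S,I,R,\alpha,-\dot D$ are positive on $[0,T]$. They remain positive for nearby terminal data with $B>0$. For such data $D\ge0$, so $\alpha\le1$. Finally, $\dot V=(\eta+\frac12bV)V-\frac12(\sigma+\alpha)FD$ and $V(T)=0$ give $V\ge0$.
\end{proof}

\section{Constant Guidelines}
\begin{theorem}\label{thm:const}
Consider an interior equilibrium under a constant guideline, and any set $\tilde\cF\subseteq[K]$. There is a population with follower set $\tilde\cF$, differing otherwise only in $B$ and $a$, that has an interior equilibrium with the same $(S,I,R,D,H)$. Infections and vaccinations are the same in every group. If groups may be split, every share of followers in $[0,1]$ reproduces the case curve.
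\end{theorem}
\begin{proof}
Let $\iota_l=\mu$ on $\cF$ and $\iota_l=1$ on $\cN$, and define $\tilde\sigma,\tilde\iota$ from $\tilde\cF$ in the same way. Put
\begin{equation}\label{eq:gauge}
r_k=\sigma_k/\tilde\sigma_k,\qquad \tilde B_{kl}=r_kB_{kl}\,\iota_l/\tilde\iota_l,\qquad \tilde a_k=a_k/r_k^2 .
\end{equation}
Then $\tilde F=rF$, $\tilde\sigma\tilde F=\sigma F$ and $\tilde a\tilde F^2=aF^2$, so \eqref{eq:sys} is unchanged. Also $\tilde\alpha=\alpha/r\in(0,\tilde\sigma]$. For a share $s\in(0,1)$, first split every group into two copies in the ratio $s:1-s$.
\end{proof}

\begin{remark}
Prior knowledge of $w$ and $\xi$ can exclude some of these alternatives. Knowledge of $w$ alone does not exclude them all. If $\mu^2\le\xi$, as in \cite{source}, we can exchange followers and indifferents and keep $w$, by taking $\tilde\xi=\mu^2/\xi$ and $\tilde\beta_k=r_k\beta_k\xi/\mu$.
\end{remark}

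\section{A Rigidity Theorem}
Let $\zeta=(z,\tilde z)$ be a pair of configurations, possibly with different numbers of groups. Each of the five fields acts on both members of the pair. Let $\KK=\QQ(\zeta)\subset\RR$ be the field generated by the coordinates of $\zeta$.

A vector field is \emph{admissible} at $\zeta$ if some derivation of $\KK$ sends each coordinate of $\zeta$ to the corresponding component of the vector field at $\zeta$. For a polynomial field $\Xi$ over $\QQ$, this means that $\varphi(\zeta)=0$ implies $(\Xi\varphi)(\zeta)=0$ for all polynomials $\varphi$ over $\QQ$. In words, every algebraic relation at $\zeta$ may be differentiated along $\Xi$. Admissibility is preserved by $\KK$-linear combinations, and by Lie brackets of polynomial fields over $\QQ$.

Two groups, from the same configuration or from different ones, are \emph{twins} if they have the same perception and the same values of $(a,b,\gamma,\eta,P,Q,D,H)$ at $\zeta$.

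\begin{theorem}\label{thm:rigid}
Let $z$ and $\tilde z$ be positive, with $z$ mixed. Suppose that the five fields are admissible at $(z,\tilde z)$ and that $J_g(z)=J_g(\tilde z)$ for all $g$. If neither configuration contains a pair of twins, then $\tilde z$ is a relabeling of $z$ that preserves perceptions.
\end{theorem}

\begin{proof}
We pool the groups of both configurations, so that $\cF$ and $\cN$ now contain groups from both. Set $B_{kl}=0$ when $k$ and $l$ come from different configurations. Let $\varepsilon_k=1$ for groups of $z$ and $\varepsilon_k=-1$ for groups of $\tilde z$, and write $\omega_k=\gamma_k+\eta_k$. When two groups are being compared, we say that an expression \emph{agrees} if it has the same value for both. Admissible fields preserve agreement.

The coefficients of $\lambda$ and $\mu^2$ in $J_g(z)-J_g(\tilde z)$ give
\begin{equation}\label{eq:two}
\sum_{\cF}\varepsilon_kQ_kS_k=0,\qquad\qquad \sum_k\varepsilon_ka_kP_k^2D_kS_k=0.
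\end{equation}
Since $z$ is mixed, the first identity shows that $\tilde z$ is mixed too. Hence all $P_k$ and $Q_k$ are positive.

\step{Step 0 (A grading).} For $k\in\cF$, give $S_k$ the real weight $-Q_k(\zeta)$ and $D_k$ the weight $Q_k(\zeta)$. Give every other coordinate weight $0$. At $\zeta$, the derivation $X$ multiplies a monomial of weight $q$ by $q$. It also annihilates $q$, because the $Q_k$ involve only constants and coordinates of indifferent groups.

Suppose $\sum_q\varphi_q(\zeta)=0$, with $\varphi_q$ homogeneous of weight $q$. Applying $X$ repeatedly gives $\sum_qq^n\varphi_q(\zeta)=0$ for all $n$, so each $\varphi_q(\zeta)$ vanishes. Thus every relation splits by weight. It follows that the homogeneous components of the five fields are admissible.

\step{Step 1 (Separating the followers).} We first show that two followers for which $bH$ agrees are twins. We have
\[
L(bH)=(\omega bH-b)-b\eta D .
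\]
The term in parentheses has weight $0$ and the last term has positive weight, so both agree. Apply $L$ to the term in parentheses and take the part of positive weight. This shows that $\omega b\eta D$ agrees. Hence $\omega$, $b$, $H$ and $\eta D$ agree, in this order.

Applying $X$, $Y$ and $G$ to $\eta D$ shows that $Q$, $P$ and $aD$ agree. The part of $L(\eta D)$ of weight $2Q$ is $-\frac12(bD+Q^2aD)\eta D$, so $bD$ agrees. Therefore $D,\eta,\gamma,a$ agree, and the groups are twins.

Next, let $c_k$ be polynomials in the constants with rational coefficients. We claim that
\begin{equation}\label{eq:indep}
\sum_{\cF}c_kS_k=0\quad\Longrightarrow\quad\sum_{k\in\cC}c_kS_k=0\ \text{ for each class $\cC$ of follower twins.}
\end{equation}
Let $L_0$ be the component of $L$ of weight $0$. For a follower, $L_0S=-bHS$ and $L_0H=\omega H-1$. The Taylor map $x\mapsto\sum_n(L_0^nx)t^n/n!$ is a ring homomorphism from $\KK$ to $\RR[[t]]$ that turns $L_0$ into $d/dt$. It fixes $c_k$ and sends $S_k$ to $S_ke^{-\phi_k(t)}$, where
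\[
\phi_k(t)=\frac{b_k}{\omega_k}\Big[t+\Big(H_k-\frac1{\omega_k}\Big)\big(e^{\omega_kt}-1\big)\Big].
\]
These functions are entire, so $\sum c_kS_ke^{-\phi_k(t)}=0$ for all real $t$. If $\phi_k\ne\phi_l$, then $\phi_k-\phi_l\to\pm\infty$ as $t\to\infty$. So the sum vanishes separately on each set of groups with the same $\phi_k$. Since $\phi_k'(0)=b_kH_k$, these sets are the twin classes. This proves \eqref{eq:indep}.

Split the first identity in \eqref{eq:two} by weight and divide each part by its common value of $Q_k$. This gives $\sum_\cF\varepsilon_kS_k=0$. By \eqref{eq:indep}, each follower class contains groups from both configurations. It therefore consists of one group from each, and $S$ agrees. Applying $L$ to $S$ shows that $R$ agrees. Applying $L$ to $R$ then shows that $I$ agrees.

\step{Step 2 (Localizing the indifferents).} Let $\bar q=\max_\cF Q_l$. For $k\in\cN$ put
\[
A_k=a_k\Big(\sum_{l\in\cF:\,Q_l=\bar q}B_{kl}S_l\Big)^2,\qquad \chi_k=A_kD_k .
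\]
By Step 1, both configurations have a follower with $Q_l=\bar q$, so $A_k>0$. Each $P_k$ has lowest weight $-\bar q$. The field $G_k$ has weight $0$ for an indifferent group and positive weight for a follower group. Hence the component of $G$ of weight $-2\bar q$ is
\[
\Gamma=\sum_\cN A_kG_k ,
\]
and $\Gamma$ is admissible. In the second identity of \eqref{eq:two}, the follower terms cancel by Step 1. The part of weight $-2\bar q$ of what remains is
\begin{equation}\label{eq:chi}
\sum_\cN\varepsilon_k\chi_kS_k=0 .
\end{equation}

We now compute $(\operatorname{ad}\Gamma)^nL$ for large $n$. Call a polynomial \emph{nilpotent} if a power of $\Gamma$ annihilates it, and call a vector field nilpotent if a power of $\operatorname{ad}\Gamma$ does. By the Leibniz rule, nilpotent polynomials form a ring, and nilpotent fields form a module over it. Note that $\Gamma A_k=0$. For $k\in\cN$,
\[
G_kS=DS,\quad G_k(DS)=\tfrac12D^2S,\quad G_k(D^2S)=0,\quad [G_k,\partial_D]=E_k,\quad [G_k,E_k]=-G_k .
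\]
Hence $D_kS_k$ is nilpotent, as is every coordinate other than the $D_k$ with $k\in\cN$. In particular, all $Q_l$ are nilpotent. The fields $G_k,E_k,\partial_{D_k},\partial_{R_k},\partial_{H_k}$ with $k\in\cN$ are nilpotent. So is each coordinate field $\partial$ of a follower, because $[\Gamma,\partial]=-\sum_\cN(\partial A_k)G_k$. For $k\in\cN$ we can write
\begin{align*}
C_k={}&\eta R\,\partial_S-\eta D\,\partial_H+bHE_k+bG_k+(\gamma H-1-\tfrac12bH^2)\partial_D\\
&+(\gamma I+bHS-bDS-\eta R)\partial_R+(\omega H-1)\partial_H .
\end{align*}
It follows that $L-\sum_\cN\eta_k(R_k\partial_{S_k}-D_k\partial_{H_k})$ is nilpotent. Using $\Gamma\chi_k=-\frac12\chi_k^2$ and $[\Gamma,\partial_{S_k}]=-\chi_k\partial_{S_k}$, we obtain for all large $n$
\[
(\operatorname{ad}\Gamma)^nL=\big(-\tfrac12\big)^nn!\sum_\cN\eta_k\chi_k^n\big[(n+1)R_k\partial_{S_k}-D_k\partial_{H_k}\big].
\]
These fields are admissible. The sequences $\chi^n$ and $(n+1)\chi^n$, for distinct $\chi>0$, are linearly independent on every tail. So we can isolate their coefficients by $\KK$-linear combinations. For each level set $\cC\subseteq\cN$ of $k\mapsto\chi_k(\zeta)$, this yields two admissible fields,
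\[
\rho_\cC=\sum_{k\in\cC}\eta_kR_k\partial_{S_k},\qquad\qquad \theta_\cC=\sum_{k\in\cC}\eta_kD_k\partial_{H_k}.
\]

\step{Step 3 (Separating the indifferents).} Take two groups in one level set $\cC$, and write $\theta=\theta_\cC$. Since $\chi=AD$ agrees, so does $LA/A+LD/D$. The first term involves no $H_k$ with $k\in\cN$. Applying $\theta$ therefore shows that $\eta(\gamma-bV)$ agrees. Applying $\theta$ and $\Gamma$ to this expression shows that $\eta^2bD$ and $\eta bD$ agree. Hence $\eta$, $bD$ and $\gamma-bH$ agree.

Applying $L$ to $\gamma-bH$ shows that $b(\omega H-1)$ agrees. Applying $\theta$ to the latter shows that $\omega b\eta D$ agrees. So $\omega,\gamma,bH,b,D,H$ agree, in this order.

Now apply $G$, $M$ and $L$ to $D$. We find that $aP^2$, $P(1-aQD)$ and $Q-\frac12aQ^2D$ agree. The identity
\[
\frac1a=\frac{[P(1-aQD)]^2}{aP^2}+2D\Big(Q-\frac12aQ^2D\Big)
\]
shows that $a$ agrees. Then $P$ and $Q$ agree, so the groups are twins.

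Applying $\rho_\cC$ to \eqref{eq:chi} gives $\sum_\cC\varepsilon_kR_k=0$. Hence $\cC$ consists of one group from each configuration, and $R$ agrees. Applying $L$ to $R$ shows that $\gamma I+bVS$ agrees. Applying $\theta$ to this shows that $S$ agrees, and hence so does $I$.

\step{Step 4 (The transmission matrix).} After relabeling, $z$ and $\tilde z$ have the same perceptions, the same $P$ and $Q$, and the same coordinates except possibly $B$. Fix $k$ and put $c_l=B_{kl}-\tilde B_{kl}$. Summing over the groups of $z$ only,
\[
\sum_{l\in\cF}c_lI_l=0,\qquad\qquad\sum_{l\in\cN}c_lI_l=0 .
\]
The part of negative weight of the first relation gives $\sum_\cF c_lS_l=0$. By \eqref{eq:indep}, $c_l=0$ for every follower $l$. For $l\in\cN$, apply $\rho_\cC$ with $l\in\cC$ to the second relation. This gives $c_l\eta_lR_l=0$. Hence $B=\tilde B$.
\end{proof}

\section{Identification from One Guideline Change}
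\begin{theorem}\label{thm:one}
Fix $T$, a date $t_*\in(0,T)$, a level $g_1\in(0,1]^2$, and $K$ and $\cF$ with $\emptyset\ne\cF\ne[K]$. Let the two components of $g_2\in(0,1]^2$ be algebraically independent over $\QQ(g_1)$, which holds for almost every $g_2$. Let the guideline be $g_1$ before $t_*$ and $g_2$ afterwards.

Outside a Lebesgue null set of populations, every interior equilibrium has the following property. If an interior equilibrium of any population with at most $K$ groups has the same incidence on an open interval containing $t_*$, then the two coincide up to relabeling.
\end{theorem}

\begin{remark}
Multiplying all masses by $s$ and dividing $B$ by $s$ multiplies $J$ by $s$. The set of populations for which the property fails is invariant under this scaling. The theorem therefore also holds for almost every population of total mass one.
\end{remark}

We need two lemmas about a constant guideline. In both proofs, the linear change of coordinates \eqref{eq:gauge} lets us assume $\sigma_k=1$ and $F=BI$. Both statements are algebraic, so we may use configurations that are not positive.

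\begin{lemma}\label{lem:rank}
Let $K\ge2$ and $g\in(0,1]^2$. Some $d$ of the polynomials $f_g^{\,j}J_g$, $j\ge0$, are algebraically independent over $\RR$.
\end{lemma}
\begin{proof}
These polynomials are the time derivatives of $J$ at $t=0$. By the Jacobian criterion, it suffices to find an initial configuration at which every nonzero variation $\delta$ changes the function $J(t)$ to first order.

Replace $B$ by $\epsilon B$ and expand $J=\epsilon J_1+\epsilon^2J_2+O(\epsilon^3)$ on $[0,1]$. We will find a base point at which
\begin{equation}\label{eq:crit}
\mathrm dJ_1(\delta)=0\ \text{ and }\ \mathrm dJ_2(\delta)\in\operatorname{Im}\mathrm dJ_1\quad\Longrightarrow\quad\delta=0 .
\end{equation}
This is enough. Choose bases of $\ker \mathrm dJ_1$ and of a complement, and divide their images under $\mathrm dJ$ by $\epsilon^2$ and $\epsilon$ respectively. By \eqref{eq:crit}, the limits as $\epsilon\to0$ are linearly independent. So $\mathrm dJ$ is injective for small $\epsilon\neq0$.

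\step{Step 0 (The base point).} Put $x_k=e^{-\gamma_kt}$, $y_k=e^{-\eta_kt}$ and $\psi_k=\eta_k/(\gamma_k-\eta_k)$. In each group, use the initial coordinates
\[
i=I(0),\qquad c=S(0)-m-\psi i,\qquad h=H(0)-1/\gamma,\qquad v=V(0).
\]
For $\epsilon=0$ and $v=0$, the solution is
\[
I^0=ix,\qquad S^0=m+cy+\psi ix,\qquad H^0=1/\gamma+h/x,\qquad V^0=0 .
\]
At the base point let $m=i=c=b=1$ and $a=h=v=0$ in every group. Let $B$ be invertible with nonzero entries. Let the $2K$ rates $\gamma_k,\eta_k$ be positive and linearly independent over $\QQ$. Then distinct monomials in $t,x_k^{\pm1},y_k^{\pm1}$ are linearly independent functions of $t$.

\step{Step 1 (First order).} At $v=0$,
\[
J_1=\sum_{k,l}B_{kl}\,i_lx_l\,(m_k+c_ky_k+\psi_ki_kx_k).
\]
A variation $\delta v_k$ adds to $S_k$ the solution of $\delta\dot S=-\eta_k\,\delta S-\delta v_kS_k^0/y_k$ that starts at zero. This solution is $-\delta v_k/(2\eta_ky_k)$ plus a combination of $1$, $x_k/y_k$ and $y_k$. Hence the only monomials in $\operatorname{Im}\mathrm dJ_1$ with a positive power of some $y_k$ are $x_ly_k$ and $tx_ly_k$.

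Suppose $\mathrm dJ_1(\delta)=0$. The coefficient of $x_l/y_k$ gives $\delta v_k=0$. Those of $tx_k^2$ and $tx_ly_k$ give $\delta\gamma=\delta\eta=0$. Put $s_k=\delta i_k$. The coefficients of $x_k^2$ and $x_ly_k$ give
\[
\delta c_k=s_k,\qquad \delta B_{kl}=-(s_k+s_l)B_{kl}.
\]
The coefficient of $x_l$ gives $\sum_kB_{kl}(\delta m_k-s_k)=0$, so $\delta m=s$. Only $s,\delta a,\delta b,\delta h$ remain free.

\step{Step 2 (Second order).} Let $F^0=BI^0$. At $v=0$, the corrections of order $\epsilon$ start at zero and solve
\[
\dot I^1=-\gamma I^1+F^0S^0,\qquad \dot V^1=\eta V^1-F^0H^0,\qquad \dot S^1=-\eta S^1-\eta I^1-F^0S^0-bV^1S^0 .
\]
Moreover,
\[
J_2=\sum_k\Big[F_k^0S_k^1+S_k^0(BI^1)_k-a_k(F_k^0)^2H_k^0S_k^0\Big].
\]
We examine three kinds of monomials that do not occur in $\operatorname{Im}\mathrm dJ_1$. Under the hypothesis of \eqref{eq:crit}, their coefficients in $J_2$ have zero variation.

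The monomial $x_ky_k^2$ arises only from $S^0_kB_{kk}I_k^1$, with coefficient $-B_{kk}^2c_k^2i_k/\eta_k$. Its logarithmic variation is $-4s_k+2s_k+s_k=-s_k$. Hence $s=0$, and we may set $i=c=1$.

The part of $J_2$ that depends on $(a,b,h)$ is $\sum_k[F_k^0W_k-a_k(F_k^0)^2H_k^0S_k^0]$, where $\dot W=-\eta W-bV^1S^0$ and $W(0)=0$. Here
\[
V_k^1=\sum_lB_{kl}\Big[\frac{x_l}{\gamma_k(\gamma_l+\eta_k)}+\frac{h_k\,x_l/x_k}{\gamma_l-\gamma_k+\eta_k}\Big]+\frac{\text{const}}{y_k}.
\]
In this part, the coefficient of $x_l^2y_k$ and, for $l\ne k$, the coefficient of $x_l^2y_k/x_k$ are
\[
\frac{B_{kl}^2}{\gamma_k}\Big[\frac{b_k}{\gamma_l(\gamma_l+\eta_k)}-a_k\Big]
\qquad\text{and}\qquad
B_{kl}^2h_k\Big[\frac{b_k}{(\gamma_l-\gamma_k)(\gamma_l-\gamma_k+\eta_k)}-a_k\Big].
\]
The first, used for two values of $l$, gives $\delta a_k=\delta b_k=0$. The second gives $\delta h_k=0$. This proves \eqref{eq:crit}.
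\end{proof}

Because of the terminal condition, the configurations that equilibria visit at time $t_*$ form a null set in $\RR^d$. The next lemma shows that this set lies in no algebraic hypersurface.

\begin{lemma}\label{lem:dense}
Fix $g\in(0,1]^2$ and $\tau>0$. Let $\Psi$ be the backward flow of $f_g$ for time $\tau$, and let $\mathcal D$ be the open set of real terminal data on which it is defined. For every nonzero real polynomial $\varphi$, the zero set of $\varphi\circ\Psi$ in $\mathcal D$ is null.
\end{lemma}
\begin{proof}
For $0<s\le1$, replacing $(B,\gamma,\eta,b)$ by $(sB,s\gamma,s\eta,s^2b)$ slows a solution by the factor $s$ and divides $D,H$ by $s$. This preserves $\mathcal D$. The subspace reached at $s=0$ also lies in $\mathcal D$, so $\mathcal D$ is connected. As $\varphi\circ\Psi$ is analytic, it suffices to show that it is not identically zero.

Suppose that it is. Use $(V,H)$ in place of $(D,H)$, and substitute $\epsilon B$ for $B$ and $\epsilon v$ for $V$. Let $\varphi_0\ne0$ be the coefficient of the lowest power of $\epsilon$ in $\varphi$. Letting $\epsilon\to0$, we see that $\varphi_0$ vanishes at time $T-\tau$ on every solution of
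\[
\dot S=\eta R,\quad \dot I=-\gamma I,\quad \dot H=\gamma H-1,\quad \dot v_k=\eta_kv_k-H_k(BI)_k,\quad H(T)=v(T)=0 .
\]
In this system, the constants and the values of $S,R$ at time $T-\tau$ can be chosen freely. At that time $H_k=(1-e^{-\gamma_k\tau})/\gamma_k$ and
\[
v_k=\sum_lB_{kl}I_l\int_0^\tau e^{-(\eta_k+\gamma_l)t}\,\frac{1-e^{-\gamma_k(\tau-t)}}{\gamma_k}\,dt .
\]
So $v_k$ is an affine function of $e^{-\eta_k\tau}$, with coefficients rational in the free variables and the $e^{-\gamma_l\tau}$. Its slope is the nonzero function
\[
\sum_l\frac{B_{kl}I_l\,e^{-\gamma_l\tau}}{(\eta_k+\gamma_l)(\eta_k+\gamma_l-\gamma_k)}.
\]
The $2K$ functions $e^{-\gamma_k\tau},e^{-\eta_k\tau}$ are algebraically independent over the rational functions of the free variables. Hence so are the $H_k$ and $v_k$. This forces $\varphi_0=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
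Let $\Bbbk_1=\QQ(g_1)$ and $\Bbbk_2=\QQ(g_1,g_2)$. We use the fact that, in characteristic zero, a derivation extends uniquely to an algebraic field extension.

\step{Step 0 (The exceptional set).} The field $\Bbbk_2$ is countable. Apply Lemma~\ref{lem:dense} with $g=g_2$ and $\tau=T-t_*$. Outside a null set of terminal data, the coordinates of $z=z(t_*)$ are algebraically independent over $\Bbbk_2$. Solving back to time $0$ defines a smooth map from an open set of terminal data to the space of population coordinates, which has the same dimension. This map sends null sets to null sets. So for almost every population, \emph{every} interior equilibrium has this independence property.

Fix such an equilibrium, and let $\tilde z$ be the configuration of a competitor at $t_*$. The one-sided derivatives of the incidence give
\[
y_{i,j}:=(f_{g_i}^{\,j}J_{g_i})(z)=(f_{g_i}^{\,j}J_{g_i})(\tilde z),\qquad i=1,2,\quad j\ge0 .
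\]
By Lemma~\ref{lem:rank}, the field $\mathbb O_i=\Bbbk_i(y_{i,0},y_{i,1},\dots)$ has transcendence degree $d$ over $\Bbbk_i$.

\step{Step 1 (Before the change).} The field $\mathbb O_1$ lies in both $\Bbbk_1(z)$ and $\Bbbk_1(\tilde z)$. Since $\tilde z$ has at most $d$ coordinates, it has exactly $d$, and they are algebraically independent over $\Bbbk_1$. Moreover, $\KK_1=\Bbbk_1(z,\tilde z)$ is algebraic over $\mathbb O_1$. The components of $g_2$ are algebraically independent over $\Bbbk_1(z)$, and hence over $\KK_1$.

Each of the five fields defines a $\Bbbk_1$-derivation of $\Bbbk_1(z)$, which extends to a derivation $\Xi$ of $\KK_1$. It also defines a $\Bbbk_1$-derivation of $\Bbbk_1(\tilde z)$, which extends to a derivation $\tilde\Xi$ of $\KK_1$.

\step{Step 2 (After the change).} Extend these ten derivations to $\KK_1(g_2)$ so that they annihilate $g_2$. Form the combination \eqref{eq:f} with $g=g_2$, once from the $\Xi$ and once from the $\tilde\Xi$. Both combinations vanish on $\Bbbk_2$ and send $y_{2,j}$ to $y_{2,j+1}$, so they coincide on $\mathbb O_2$. The field $\KK_1(g_2)$ has transcendence degree $d$ over $\Bbbk_2$, so it is algebraic over $\mathbb O_2$. Hence the two combinations coincide on $\KK_1(g_2)$.

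Apply them to an element of $\KK_1$ and compare the coefficients of $1,\lambda,\lambda\mu,\mu,\mu^2$, where $(\lambda,\mu)=g_2$. This gives $\Xi=\tilde\Xi$ for each of the five fields. The common derivation preserves $\QQ(z,\tilde z)$, so all five fields are admissible at $(z,\tilde z)$. The same comparison in $y_{2,0}$ gives $J_g(z)=J_g(\tilde z)$ for all $g$.

Both configurations are positive by Lemma~\ref{lem:basic}. Neither contains twins, because each has algebraically independent coordinates. By Theorem~\ref{thm:rigid}, $\tilde z$ is a relabeling of $z$. Uniqueness for the initial value problem at $t_*$ extends this to $[0,T]$.
\end{proof}

\section{Identification from Finitely Many Case Counts}
\begin{theorem}\label{thm:many}
Let $K\ge2$ and $T>0$.

(a) Let $n\ge4K^2+36K+1$. For almost all dates $0=t_0<t_1<\dots<t_n<T$ and levels $g_1,\dots,g_n$, the following holds under every guideline that equals $g_j$ on $[t_{j-1},t_j)$. Take two duplicate-free interior equilibria of populations with at most $K$ groups, at least one of them mixed. If they have the same counts $\int_{t_{j-1}}^{t_j}J\,dt$ for $j=1,\dots,n$, then they coincide up to relabeling.

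(b) For every guideline and every choice of fewer than $K^2+7K$ counting periods, there are two such equilibria that have the same counts and do not coincide up to relabeling.
\end{theorem}

\begin{remark}[Duplicates must be excluded]
Duplicates $k,l$ have the same $(D,H)$, so their masses solve the same linear equation. Move a small fraction $s$ of group $l$ into group $k$, and replace each $B_{jl}$ by $(B_{jl}-sB_{jk})/(1-s)$. All forces of infection and the case curve are unchanged.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For (a), fix the numbers of groups and the follower sets of both populations, with the first one mixed. There are finitely many choices. A pair of configurations has at most $2d$ coordinates, and $n>4d$.

\step{Step 0 (A family of counterexamples).} Let $\mathcal Z$ be the set of pairs with one of two properties:
\begin{itemize}
\item one member is a relabeling of the other that preserves perceptions;
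\item one member has groups $k\ne l$ with the same perception and the same $(a,b,\gamma,\eta)$, such that $P_k-P_l$, $Q_k-Q_l$ and all their iterated derivatives along the five fields vanish.
\end{itemize}
This set is closed. By analyticity, it is invariant under the forward and backward flow of every $f_g$. The second property produces duplicates, so a pair of equilibria violating (a) avoids $\mathcal Z$. On the other hand, Theorem~\ref{thm:rigid} shows that a positive pair lies in $\mathcal Z$ whenever the five fields are admissible there and the two incidences are equal for all $g$. Indeed, admissibility turns twins within one member into the second property.

Write $\tau_j=t_j-t_{j-1}$, $v_j=(\tau_j,g_j)\in\RR^3$ and $v=(v_1,\dots,v_n)$. Let $\zeta_j$ be the pair at time $t_j$, and let $\Delta_j$ be the difference of the $j$th counts. Consider the open set of $(\zeta_0,v)$ for which the flow exists up to $t_n$, the pairs $\zeta_1,\dots,\zeta_n$ are positive, and $\zeta_0\notin\mathcal Z$. The equations $\Delta_1=\dots=\Delta_n=0$ define an analytic subset $\Sigma$ of it, which contains every counterexample.

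A real analytic set is a countable union of analytic submanifolds \cite{bm}. Suppose that the projection of $\Sigma$ to $v$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So there is an analytic map $v\mapsto\zeta_0(v)$ on a ball $U\subset\RR^{3n}$ whose graph lies in $\Sigma$. We shrink $U$ so that all ranks below are constant.

\step{Step 1 (A period that can be varied freely).} Regarding all quantities as functions of $v\in U$, put
\[
r_j=\operatorname{rank}(\zeta_j,v_1,\dots,v_j),\qquad s_j=\operatorname{rank}\zeta_j\le2d .
\]
Given $v_j$, the pairs $\zeta_{j-1}$ and $\zeta_j$ determine each other smoothly. Hence $r_j=\operatorname{rank}(\zeta_{j-1},v_1,\dots,v_j)$, and $\delta_j:=3-(r_j-r_{j-1})\ge0$. Since $r_n=3n$ and $r_0=s_0$, we have $\sum_j\delta_j=s_0$.

Adjoining $v_j$ raises the rank of $\zeta_{j-1}$ at least as much as it raises the rank of $(\zeta_{j-1},v_1,\dots,v_{j-1})$. Therefore
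\[
s_{j-1}+3-\delta_j\le\operatorname{rank}(\zeta_{j-1},v_j)=\operatorname{rank}(\zeta_j,v_j)\le s_j+3 .
\]
So $e_j:=s_j-s_{j-1}+\delta_j\ge0$, and $\sum_je_j=s_n$. It follows that $\sum_j(\delta_j+e_j)\le4d<n$. Thus some $j$ has $\delta_j=e_j=0$, and for this $j$
\begin{equation}\label{eq:free}
\operatorname{rank}(\zeta_{j-1},v_j)=s_{j-1}+3,\qquad\operatorname{rank}(\zeta_j,v_j)=s_j+3 .
\end{equation}

\step{Step 2 (Applying rigidity).} Shrink $U$ so that $\mathcal M=\zeta_j(U)$ is a connected analytic manifold of dimension $s_j$. By the first equality in \eqref{eq:free}, each point of $U$ has a tangent direction that fixes $\zeta_{j-1}$ and $g_j$ to first order and increases $\tau_j$ at unit rate. In this direction, $\zeta_j=(z,\tilde z)$ has derivative $f_{g_j}(\zeta_j)$, and $\Delta_j$ has derivative $J_{g_j}(z)-J_{g_j}(\tilde z)$. So $f_{g_j}(\zeta_j)$ is tangent to $\mathcal M$, and $J_{g_j}(z)=J_{g_j}(\tilde z)$.

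By the second equality in \eqref{eq:free}, $(\zeta_j,g_j)$ ranges over an open subset of $\mathcal M\times\RR^2$. Both conclusions are polynomial in $g$. They therefore hold for all $g$ at every point of $\mathcal M$, and the five fields are tangent to $\mathcal M$.

A polynomial over $\QQ$ vanishes either on all of $\mathcal M$ or on a null subset of it. There are countably many such polynomials. So we can choose $\zeta\in\mathcal M$ such that each of them that vanishes at $\zeta$ vanishes on $\mathcal M$. The five fields are then admissible at $\zeta$, so $\zeta\in\mathcal Z$. By invariance, the corresponding $\zeta_0$ lies in $\mathcal Z$. This contradiction proves (a).

\step{Step 3 (The lower bound).} Take a mixed follower set and an open set of terminal data from Lemma~\ref{lem:basic}(b). Shrink it so that the $\gamma_k$ lie in disjoint intervals. Then there are no duplicates, and no two points are relabelings of each other. The counts map this open subset of $\RR^{K^2+7K}$ continuously into a space of lower dimension. By invariance of domain, the map is not injective. This proves (b).
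\end{proof}

\end{document}
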